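# Exact average-case error for strongly monotone equilibrium problems with rotation-invariant coupling, and when relaxed inertial methods attain it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which a large random equilibrium problem can be solved in a given number of rounds of matrix-vector products. The problem is posed on a box and has i.i.d. separable convex costs. Its coupling matrix is bounded, strongly monotone and orthogonally invariant, with convergent and nondegenerate moments, and need not be Gaussian or normal. As the dimension $m$ tends to infinity with $n$ fixed, the least mean-square error of any method with $n$ rounds of $o(m)$ products is given by a scalar recursion, and an explicit proximal method attains it. For symmetric matrices whose limiting spectral law has infinite support, a method with one product per round can attain this error at every $n$ if and only if the Jacobi parameters of the law are constant from the third term on. A relaxed inertial method with constant coefficients and smoothed proximal steps is then optimal. For shifted Gaussian elliptic and Wishart matrices, a randomly started relaxed inertial method with ordinary proximal steps has exactly twice the optimal error.

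**Keywords.** Average-case complexity; Equilibrium problem; Inertial method; Lower bound; Random matrix.

## 1. INTRODUCTION

Equilibrium problems [1] include variational inequalities, convex programs and Nash games. They are often solved by extragradient methods [2], to which inertial terms [3, 4] are added in the hope of faster convergence. Hieu, Duong and Thai [5] proved weak convergence of two relaxed inertial extragradient methods. On randomly generated problems over a box, they observed that more inertia gave better results. Their theorems do not address this observation, which raises two questions. What is the best that any method can do on such data? Does the relaxed inertial form have a special status among all methods?

For unconstrained linear problems, average-case optimal methods within the class of span methods are known for symmetric matrices [6] and normal matrices [7]. The non-normal and nonlinear cases are listed as open directions in [7]. Lower bounds against arbitrary matrix-vector algorithms are available for problems of linear algebra [8, 9]. These arguments rest on polynomial approximation. They do not apply directly to a constrained problem, whose active set depends on the matrix.

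Approximate message passing (AMP) [10, 11] does handle such dependence. It was used in [12] to describe the solution of a complementarity problem with a Gaussian elliptic matrix. For estimating a planted signal, AMP is optimal within prescribed classes of iterations [13, 14, 15] and among polynomial estimators of degree $o(m)$ [16]. In our problem there is no planted signal. The target is the equilibrium itself, and the competing methods may process their information in any measurable way.

In this paper, we answer both questions for the random strongly monotone problems described by (A1)–(A4) below. The dimension $m$ tends to infinity while the number $n$ of rounds is fixed, and methods may depend on the law of the data.

- Theorem 3.1 gives the exact optimal error $e_n$ and iterates $x_n$ attaining it. Every feasible output $\hat x$ of a method with $n$ rounds of $o(m)$ products satisfies
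$$\|\hat x-x^*\|^2=e_n+\|\hat x-x_n\|^2+o(1).$$
In particular, the optimal iterates are asymptotically unique.
- Theorems 4.1 and 4.2 give a dichotomy for symmetric matrices whose limiting spectral law has infinite support. Either a relaxed inertial method with constant coefficients attains every $e_n$, or no method with one product per round does. The Jacobi parameters of the law decide which case occurs.
- Theorem 5.1 gives the optimal relaxation, inertia and linear rate for two Gaussian models. In the elliptic model, the optimal inertia has the sign of the correlation between $M_{ij}$ and $M_{ji}$.

Several tools are borrowed. Conditioning on past products goes back to [10, 11], and revealing a whole block Krylov space is in the spirit of [8]. Pairing a trace-free matrix with a divergence-free nonlinearity comes from [17, 18]. Convolutional memory appears in [19] and martingale iterates in [20]. In the Gaussian models our iteration is a form of AMP, with relaxation and inertia supplying the Onsager correction. To our knowledge, the exact optimality statement and the dichotomy are new.

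Section 2 sets out the model and some lemmas. Section 3 determines the optimal error, and Section 4 decides when a relaxed inertial method attains it. Section 5 treats the Gaussian examples.

## 2. PRELIMINARIES

We equip $\mathbb R^m$ with $\langle x,y\rangle=m^{-1}\sum_i x_iy_i$ and the associated norm, and write $\Pi_V$ for the orthogonal projection onto $V$. Limits of random quantities are taken in probability as $m\to\infty$. A vector is $o(1)$ if its norm tends to zero. Bounds $o(m)$ on dimensions are deterministic. The letter $Z$ denotes a standard normal variable independent of everything else.

Let $\omega_1,\dots,\omega_m$ be independent copies of a random *type* $\omega$, whose law does not depend on $m$. A type measurably determines an interval $C_\omega$ and a function $g_\omega$ on it. For a random $m\times m$ matrix $M$, set
$$C=\prod_iC_{\omega_i},\qquad f(x,y)=\langle Mx,y-x\rangle+\frac1m\sum_i\big(g_{\omega_i}(y_i)-g_{\omega_i}(x_i)\big).$$
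The problem is to find $x^*\in C$ such that
$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{EP}$$
We impose the following conditions, with constants $K,L,\mu>0$.

**(A1)** $C_\omega\subset[-K,K]$ is a closed interval of positive length, and $g_\omega$ is convex and continuous. With positive probability, $0$ is not a minimizer of $g_\omega$ on $C_\omega$.

**(A2)** $M$ is independent of the types and has the same law as $OMO^T$ for every orthogonal $O$. With probability tending to one, $\|M\|\le L$ and $\langle Mx,x\rangle\ge\mu\|x\|^2$ for all $x$.

**(A3)** For each real noncommutative polynomial $P$ in $M,M^T$, the quantity $m^{-1}\operatorname{tr}P$ converges to a constant $t(P)$.

**(A4)** If $t(P^TP)=0$, then $P$ vanishes almost surely for every $m$. Moreover, $t(P^TP)>0$ for $P=M-t(M)I$.

Conditioning on the event in (A2) preserves these conditions and changes probabilities by $o(1)$. We therefore assume that this event always holds. Then $f$ is strongly monotone, it satisfies the Lipschitz-type condition of [5] on $C$ with $c_1=c_2=L/2$, and (EP) has a unique solution. For symmetric $M$, conditions (A3) and (A4) hold whenever the spectral distribution converges to a deterministic law with infinite support.

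**Definition 2.1.** An *$n$-round method* knows the law of the data, all the types, and an independent random seed. In each round it chooses $o(m)$ vectors $w$ and receives $Mw$ and $M^Tw$. After $n$ rounds it returns $\hat x\in C$. All choices are arbitrary measurable functions of the available information.

Requiring $\hat x\in C$ loses nothing, since projection onto $C$ does not increase the error.

Let $\mathcal P$ be the algebra of polynomials in $M,M^T$, modulo those with $t(P^TP)=0$. It carries the inner product $(P,Q)=t(P^TQ)$, with norm $|P|$. Let $\mathcal P_k$ be the subspace of polynomials of degree at most $k$. By (A4), elements of $\mathcal P$ act unambiguously on $\mathbb R^m$.

For $\lambda>0$, the scalar proximal mapping is
$$p(u)=\arg\min\Big\{\lambda g_\omega(y)+\tfrac12(y-u)^2:\ y\in C_\omega\Big\}.$$
It is nondecreasing, nonconstant, $1$-Lipschitz, bounded by $K$, and continuous in $(\lambda,u)$. We suppress its dependence on $\omega$ and apply it to vectors coordinatewise, using type $\omega_i$ in coordinate $i$. Expectations include $\omega$, except for $\mathbb E_Z$, which averages over $Z$ only.

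**Lemma 2.1.** *For all $x\in\mathbb R^m$,* $\ \|x-x^*\|\le\frac{1+\lambda L}{\lambda\mu}\|x-p(x-\lambda Mx)\|$.

*Proof.* Let $r=x-p(x-\lambda Mx)$. Monotonicity of the subdifferential at $x-r$ and $x^*$ gives $\langle r-\lambda M(x-x^*),\,x-x^*-r\rangle\ge0$. Hence $\lambda\mu\|x-x^*\|^2\le(1+\lambda L)\|r\|\,\|x-x^*\|$. □

Let $\mathcal F$ be a $\sigma$-field and $V$ an $\mathcal F$-measurable subspace. We call $(\mathcal F,V)$ *invariant* if the conditional law of $M$ given $\mathcal F$ is preserved by $M\mapsto OMO^T$ for all orthogonal $O$ fixing $V$ pointwise. Enlarging $V$ measurably preserves invariance.

**Lemma 2.2.** *Let $(\mathcal F,V)$ be invariant. Let $y$ be a finite list of vectors of the form $\sum_iP_iw_i$, with $P_i\in\mathcal P$ and $\mathcal F$-measurable $w_i\in V$. Then $(\sigma(\mathcal F,y),\,V+\operatorname{span}y)$ is invariant.*

*Proof.* Condition on $\mathcal F$, and let $G$ be the group fixing $V$. For $O\in G$ we have $y(OMO^T)=Oy(M)$. Represent $M$ as $OM_0O^T$, where $M_0$ has the conditional law of $M$ and $O$ is an independent Haar element of $G$. Given $M_0$ and $y$, the matrix $O$ is uniform on the coset $\{O:Oy(M_0)=y\}$. This law is preserved by left multiplication by the stabilizer of $y$. Averaging over $M_0$ proves the claim. □

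**Lemma 2.3.** *Let $(\mathcal F,V)$ be invariant, and let $E\subset V^\perp$ be an $\mathcal F$-measurable subspace with $\dim(V+E)=o(m)$. For each $P\in\mathcal P$,*
$$\langle e,Pw\rangle=t(P)\langle e,w\rangle+o(1)$$
*uniformly over unit vectors $e\in E$ and $w\in V+E$.*

*Proof.* Represent $M=OM_0O^T$ with $O$ Haar on the special orthogonal group of $V^\perp$. Given $\mathcal F$ and $M_0$, the function $O\mapsto\langle O^Te,P(M_0)O^Tw\rangle$ has a bounded Lipschitz constant. Its mean is
$$\langle e,w\rangle\,\frac{\operatorname{tr}(\Pi_{V^\perp}P(M_0))}{\dim V^\perp}=\langle e,w\rangle\big(t(P)+o(1)\big).$$
A function on $SO(k)$ that is $1$-Lipschitz for the Hilbert–Schmidt norm deviates from its mean by $\varepsilon$ with probability at most $2e^{-ck\varepsilon^2}$, where $c>0$ is absolute and $k\ge3$ [21, Section 4.4]. The unit spheres of $E$ and $V+E$ have $1/4$-nets of size $e^{o(m)}$. A union bound over these nets and bilinearity complete the proof. □

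A *test function* is a measurable $F(\omega,y)$, $y\in\mathbb R^k$, such that for some constant $c$,
$$|F(\omega,0)|\le c,\qquad|F(\omega,y)-F(\omega,y')|\le c(1+|y|+|y'|)|y-y'|.$$
For a list $y$ of $k$ vectors with rows $y_i\in\mathbb R^k$, we write $y\Rightarrow U$ if $m^{-1}\sum_iF(\omega_i,y_i)\to\mathbb EF(\omega,U)$ for every test function. This property is unaffected by $o(1)$ changes of $y$.

**Lemma 2.4.** *Let $y$ and the types be $\mathcal F$-measurable, with $y\Rightarrow U$. Let $z$ be independent of $\mathcal F$, with i.i.d. $N(0,\Sigma)$ rows. Then $(y,z)\Rightarrow(U,U')$, where $U'\sim N(0,\Sigma)$ is independent of $(\omega,U)$.*

*Proof.* Given $\mathcal F$, the average of $F(\omega_i,y_i,z_i)$ has variance $O(m^{-2})\sum_i(1+|y_i|^2)=o(1)$. Its conditional mean is the empirical average of the test function obtained by integrating out $z$. □

## 3. AN OPTIMAL PROXIMAL METHOD

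In this section, we construct a method and prove that no other method has a smaller limiting error. Conditions (A1)–(A4) are in force from now on. For $\lambda>0$ and $\varphi\in[0,1]$, set
$$T=I-\lambda M,\qquad Y=I-\varphi T,\qquad X=Y^{-1},\qquad H=XT,\qquad\psi(u)=p(u)-\varphi u.$$
The matrix $Y=(1-\varphi)I+\varphi\lambda M$ is strongly monotone. For small $\varepsilon>0$, the series $X=\varepsilon\sum_k(I-\varepsilon Y)^k$ converges in operator norm, uniformly in $m$ and locally uniformly in $(\lambda,\varphi)$. Thus $X$ and $H$ belong to the completion of $\mathcal P$ and depend continuously on the parameters. Lemma 2.3 extends to such uniform limits of polynomials. Note that $X=I+\varphi H$, and put $h=|H|^2$.

We begin by choosing the parameters.

**Lemma 3.1.** *There exist $\lambda,\sigma>0$ and $\varphi\in(0,1]$ such that*
$$t(H)=0,\qquad\varphi=\mathbb Ep'(\sigma Z),\qquad\sigma^2=h\,\mathbb E\psi(\sigma Z)^2.\tag{3.1}$$
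*For any such parameters, $h\,\mathbb E\psi'(\sigma Z)^2\le1-\lambda\mu$.*

*Proof.* Consider the continuous map
$$(\lambda,\varphi,\sigma)\mapsto\left(\frac{t(X)}{t(MX)},\ \frac{\mathbb E[Zp(\sigma Z)]}{\sigma},\ \frac{|H|}{|X|}\big(\mathbb Ep(\sigma Z)^2\big)^{1/2}\right).$$
Since $YX=I$,
$$t(X)=(1-\varphi)|X|^2+\varphi\lambda(X,MX),\qquad t(MX)=(1-\varphi)(X,MX)+\varphi\lambda|MX|^2.$$
By (A2), both $|X|^2/(X,MX)$ and $(X,MX)/|MX|^2$ lie in $J=[\mu/L^2,1/\mu]$. Hence so does the first component of the map. The second equals $\mathbb Ep'(\sigma Z)\in(0,1]$ by Gaussian integration by parts.

By (A4), $|H|/|X|$ is positive on $J\times[0,1]$. Let $\sigma_1$ be $K$ times its maximum. By (A1), $\mathbb Ep(\sigma Z)^2$ is positive and continuous for $(\lambda,\sigma)\in J\times[0,\sigma_1]$. The third component therefore lies in some interval $[\sigma_0,\sigma_1]$ with $\sigma_0>0$. Brouwer's theorem gives a fixed point in $J\times[0,1]\times[\sigma_0,\sigma_1]$.

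At this point $t(H)=t(X)-\lambda t(MX)=0$. Moreover, $|X|^2=1+\varphi^2h$ and $\mathbb Ep(\sigma Z)^2=\mathbb E\psi(\sigma Z)^2+\varphi^2\sigma^2$. This proves (3.1).

Finally, $\lambda MX=I-(1-\varphi)H$, so (3.1) gives
$$1-\varphi(1-\varphi)h=\lambda(X,MX)\ge\lambda\mu|X|^2\ge\lambda\mu.$$
Since $0\le p'\le1$, we also have $\mathbb E\psi'(\sigma Z)^2\le\varphi(1-\varphi)$. □

Fix such parameters. Decompose $H=\sum_{k\ge1}H_k$ with $H_k\in\mathcal P_k\ominus\mathcal P_{k-1}$, and put $h_k=|H_k|^2$. The polynomials $H_k$ are deterministic and do not depend on $m$. For $0\le r\le\sigma^2$, define
$$p_r(u)=\mathbb E_Z\,p\big(u+\sqrt{\sigma^2-r}\,Z\big),\qquad\psi_r(u)=p_r(u)-\varphi u,$$
$$\Lambda(r)=\mathbb Ep_r(\sqrt rZ)^2,\qquad\Gamma(r)=\mathbb E\psi_r(\sqrt rZ)^2=\Lambda(r)-\varphi^2r.$$
Hermite expansion shows that $\Lambda$ and $\Gamma$ are power series with nonnegative coefficients, and that
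$$\Lambda'(\sigma^2)=\mathbb Ep'(\sigma Z)^2,\qquad\Gamma'(\sigma^2)=\mathbb E\psi'(\sigma Z)^2.$$
Both are strictly increasing, because $p$ is nonconstant and $\psi$ is unbounded. Define
$$\boxed{\,r_0=0,\qquad r_n=\sum_{k=1}^nh_k\,\Gamma(r_{n-k}),\qquad e_n=\Lambda(\sigma^2)-\Lambda(r_n).\,}\tag{3.2}$$
By induction, $r_n$ is nondecreasing and at most $h\Gamma(\sigma^2)=\sigma^2$. Its limit is a fixed point of $h\Gamma$, which is a contraction by Lemma 3.1. Hence $r_n\uparrow\sigma^2$ and $e_n\downarrow0$. In particular $\Gamma(0)>0$, since otherwise every $r_n$ would vanish.

**Algorithm 1.** [Optimal Proximal Method]

**Initialization:** Set $u_0=0$.

**Iterative steps:** For $n\ge0$:

*Step 1.* Compute $x_n=p_{r_n}(u_n)$ and $v_n=x_n-\varphi u_n$.

*Step 2.* Compute $u_{n+1}=\sum_{k=1}^{n+1}H_kv_{n+1-k}$.

**Remark 3.1.** The point $x_n\in C$ is available after $n$ rounds. In round $j+1$, one queries the vectors $Wv_i$ for all $i\le j$ and all words $W$ of length $j-i$ in $M,M^T$. Their number does not depend on $m$, and it is $j+1$ for symmetric $M$.

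Fix a competing method and run it alongside Algorithm 1. It makes no further queries once it has stopped. We reveal more information than the two methods request, as follows.

Let $\mathcal F_0$ be generated by the types and the seed, and let $V_0=\{0\}$. Given $(\mathcal F_j,V_j)$, choose an $\mathcal F_j$-measurable subspace $E_j\subset V_j^\perp$ of dimension $o(m)$ such that $V_j^+=V_j+E_j$ contains $v_j$ and the competitor's queries in round $j+1$. Obtain $\mathcal F_{j+1}$ by revealing $M$ and $M^T$ on all of $V_j^+$, and put
$$V_{j+1}=V_j^++MV_j^++M^TV_j^+.$$
By Lemma 2.2, each $(\mathcal F_j,V_j)$ is invariant. The vector $u_j$ is $\mathcal F_j$-measurable and lies in $V_j$. For fixed $j$,
$$V_j^+=\operatorname{span}\{Pe:\ i\le j,\ P\in\mathcal P_{j-i},\ e\in E_i\},\qquad\dim V_j^+=o(m).\tag{3.3}$$

**Lemma 3.2.** (i) *For $P,Q\in\mathcal P\cup\{H\}$, we have $\langle Pe,Qe'\rangle=(P,Q)\langle e,e'\rangle+o(1)$ uniformly over unit vectors $e\in E_i$ and $e'\in E_l$.*

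(ii) *Let $y$ be a list of a fixed number of vectors of the form $\sum_{i\le j}P_iw_i$. Assume that $P_i\in\mathcal P$ is orthogonal to $\mathcal P_{j-i}$, and that $w_i\in V_j^+$ is $\mathcal F_j$-measurable, bounded in probability and within $o(1)$ of $E_i$. If the Gram matrix of $y$ tends to a constant $\Sigma$, then $\Pi_{V_j^+}y=o(1)$. Moreover, on an extended probability space, $y=z+o(1)$, where $z$ is independent of $\mathcal F_j$ and has i.i.d. $N(0,\Sigma)$ rows.*

*Proof.* (i) By symmetry, assume $l\le i$. Then $E_l\subset V_i+E_i$, and Lemma 2.3 applies to $P^TQ$.

(ii) By (3.3), each $w\in V_j^+$ can be written as $\sum_{i,Q}Qe_{i,Q}$, where $e_{i,Q}\in E_i$ and $Q$ runs over an orthonormal basis of $\mathcal P_{j-i}$. The number of terms does not depend on $m$, and the $E_i$ are mutually orthogonal. By (i), uniformly in these representations,
$$\|w\|^2=(1+o(1))\sum\|e_{i,Q}\|^2,\qquad\langle w,P_lw_l\rangle=o(1)\Big(\sum\|e_{i,Q}\|^2\Big)^{1/2}.$$
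Hence $\Pi_{V_j^+}y=o(1)$.

Given $\mathcal F_j$, the law of $(I-\Pi_{V_j^+})y$ is invariant under the orthogonal group of $(V_j^+)^\perp$. It can therefore be represented as $US^{1/2}$, where $S$ is its Gram matrix and $U$ is a conditionally independent uniform orthonormal frame of that space. Realize $U$ by projecting independent standard Gaussian vectors onto $(V_j^+)^\perp$ and orthonormalizing. Both operations change these vectors by $o(1)$, because $\dim V_j^+=o(m)$. Since $S\to\Sigma$, the claim follows. □

Put $v_{-1}=0$, $d_j=v_j-v_{j-1}$ and $y_j=u_j-u_{j-1}$. Then $d_j\in V_j^+$ and
$$y_{j+1}=\sum_{i=0}^jH_{j+1-i}d_i.\tag{3.4}$$
Let $(B_r)$ be a standard Brownian motion independent of $\omega$. Given $\omega$, both $p_r(B_r)$ and $\psi_r(B_r)$ are martingales.

**Lemma 3.3.** *For every fixed $j\ge0$, the following assertions hold:*

(i) $(u_0,\dots,u_j)\Rightarrow(B_{r_0},\dots,B_{r_j})$;

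(ii) *$\Pi_{V_j}d_j=o(1)$, so that $d_j$ is within $o(1)$ of $E_j$;*

(iii) *if $j\ge1$ and $W$ is an $\mathcal F_{j-1}$-measurable subspace of dimension $o(m)$, then $\Pi_W(x_j-x_{j-1})=o(1)$ and $\Pi_Wd_j=o(1)$.*

*Proof.* The case $j=0$ follows from the law of large numbers and $V_0=\{0\}$. Assume the assertions up to $j$. By the martingale property, $\|d_i\|^2\to\Gamma(r_i)-\Gamma(r_{i-1})$ for $i\le j$, where $\Gamma(r_{-1})$ means $0$. By (3.4) and Lemma 3.2(i),
$$\|y_{j+1}\|^2\to\sum_{i=0}^jh_{j+1-i}\big(\Gamma(r_i)-\Gamma(r_{i-1})\big)=r_{j+1}-r_j=:\Delta.$$
Lemma 3.2(ii) gives $y_{j+1}=z+o(1)$, where $z$ is independent of $\mathcal F_j$ and has i.i.d. $N(0,\Delta)$ coordinates. Lemma 2.4 now proves (i) for $j+1$.

Up to $o(1)$, the vector $x_{j+1}-x_j$ equals $p_{r_{j+1}}(u_j+z)-p_{r_j}(u_j)$. Given $\mathcal F_j$, the latter has independent centered coordinates of variance at most $\Delta$. Its projection onto $W$ thus has mean square norm at most $\Delta\dim W/m$. The same bound holds for $z$. This proves (iii).

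It remains to prove (ii). If $\Delta=0$, then $d_{j+1}=o(1)$. If $\Delta>0$, assertion (i) and Gaussian integration by parts give
$$\langle d_{j+1},y_{j+1}\rangle\to\Delta\,\mathbb E\psi'(\sigma Z)=0.$$
Both $d_{j+1}$ and $y_{j+1}$ have projection $o(1)$ onto $V_j^+$. Therefore $\Pi_Sd_{j+1}=o(1)$ for
$$S=V_j^++\mathbb Ry_{j+1}\subset V_{j+1}.$$

Let $\mathcal F'=\sigma(\mathcal F_j,y_{j+1})$. The vector $d_{j+1}$ is $\mathcal F'$-measurable, and $(\mathcal F',S)$ is invariant by Lemma 2.2. Conjugating $M$ by an orthogonal $O$ that fixes $S$ replaces $V_{j+1}$ by $OV_{j+1}$. Hence $\mathbb E[\Pi_{V_{j+1}\ominus S}\mid\mathcal F']$ is a multiple of $\Pi_{S^\perp}$. Taking traces shows that the multiple tends to zero. Thus $\Pi_{V_{j+1}\ominus S}d_{j+1}=o(1)$, which proves (ii). □

Lemmas 3.2 and 3.3 give, for $P,Q\in\mathcal P\cup\{H\}$,
$$\langle Pd_i,Qd_l\rangle\to\delta_{il}\,(P,Q)\big(\Gamma(r_i)-\Gamma(r_{i-1})\big).\tag{3.5}$$
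We can now prove the main result.

**Theorem 3.1.** *Assume (A1)–(A4) and fix $n\ge0$. Let $x_n$ be generated by Algorithm 1, and let $e_n$ be given by (3.2). The output $\hat x$ of every $n$-round method satisfies*
$$\|\hat x-x^*\|^2=e_n+\|\hat x-x_n\|^2+o(1).\tag{3.6}$$
*In particular, $\|x_n-x^*\|^2\to e_n$, and no $n$-round method has a smaller limiting error.*

*Proof.* Fix $N>n$. By (3.5),
$$\|u_N\|^2\to r_N,\qquad\langle u_N,Hv_N\rangle\to r_N,\qquad\|Hv_N\|^2\to h\Gamma(r_N)\le\sigma^2.$$
Hence $\|u_N-Hv_N\|^2\le\sigma^2-r_N+o(1)$. Also,
$$u_N-Tx_N=Y(u_N-Hv_N),\qquad\|x_N-p(u_N)\|\le\sqrt{\sigma^2-r_N}.$$
Since $p$ is nonexpansive, Lemma 2.1 gives
$$\|x_N-x^*\|\le c\sqrt{\sigma^2-r_N}+o(1),\tag{3.7}$$
where $c$ does not depend on $N$.

The vector $\hat x-x_n$ is bounded and $\mathcal F_n$-measurable. By Lemma 3.3(iii), $\langle\hat x-x_n,x_N-x_n\rangle=o(1)$. By Lemma 3.3(i), $\|x_N-x_n\|^2\to\Lambda(r_N)-\Lambda(r_n)$. Therefore
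$$\|\hat x-x_N\|^2=\|\hat x-x_n\|^2+\Lambda(r_N)-\Lambda(r_n)+o(1).$$
All the points involved have norm at most $K$. Letting first $m\to\infty$ and then $N\to\infty$, we obtain (3.6) from (3.7). □

**Remark 3.2.** For our bifunction, one iteration of either algorithm in [5] needs two successive products. The adaptive stepsize needs no others, since
$$f(w,z)-f(w,y)-f(y,z)=\langle M(w-y),z-y\rangle.$$
If its starting points and control parameters are independent of $M$, then either algorithm has squared error at least $e_{2n}-o(1)$ after $n$ iterations.

## 4. RELAXED INERTIAL PROXIMAL METHOD

Algorithm 1 stores all its iterates and uses several products per round. We now ask when it reduces to the following method, which has constant real coefficients and uses one product per round.

**Algorithm 2.** [Relaxed Inertial Proximal Method]

**Initialization:** Choose $\alpha,\theta,\theta_1,\theta_2,\eta$. Set $u_0=0$, and let all vectors with negative index be zero.

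**Iterative steps:** For $n\ge0$:

*Step 1.* Compute $x_n=p_{r_n}(u_n)$, $v_n=x_n-\varphi u_n$ and
$$w_n=x_n+\theta_1(v_n-v_{n-1})+\theta_2(v_n-v_{n-2}).$$

*Step 2.* Compute
$$u_{n+1}=(1-\alpha)u_n+\alpha\big[w_n+\theta(w_n-x_{n-1})-\lambda Mw_n\big]+\eta(u_n-u_{n-1}).$$

Unlike the algorithms in [5], this method applies the relaxation before the proximal step. We consider two further conditions.

**(B1)** There are real numbers $a_k$ ($k\ge0$) and $b_k$ ($k\ge1$) such that the polynomials
$$P_0=I,\qquad P_1=M-a_0I,\qquad P_{k+1}=(M-a_kI)P_k-b_kP_{k-1}$$
satisfy $P_k\ne0$, $P_k\perp\mathcal P_{k-1}$ and $|P_k|^2\ge|b_k|\,|P_{k-1}|^2$ for $k\ge1$.

**(B2)** $a_2=a_3=\dots=:a$ and $b_3=b_4=\dots=:b$.

If $M$ is symmetric and its limiting spectral law $\nu$ has infinite support, then (B1) holds automatically. The $P_k$ are the monic orthogonal polynomials of $\nu$, and $a_k,b_k$ are its Jacobi parameters.

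Since $H$ is a limit of polynomials in $M$ alone, (B1) implies $H_k=\gamma_kP_k$ for some numbers $\gamma_k$. Comparing coefficients in $YH=T$ gives
$$\lambda\varphi b_1\gamma_1=1-\lambda a_0,\tag{4.1}$$
$$(1-\varphi+\lambda\varphi a_1)\gamma_1+\lambda\varphi b_2\gamma_2=-\lambda,\tag{4.2}$$
$$(1-\varphi+\lambda\varphi a_k)\gamma_k+\lambda\varphi(\gamma_{k-1}+b_{k+1}\gamma_{k+1})=0,\quad k\ge2.\tag{4.3}$$

**Theorem 4.1.** *Assume (A1)–(A4), (B1) and (B2). There are coefficients, independent of $m$ and $n$, for which Algorithm 2 generates the same iterates as Algorithm 1. It therefore attains $e_n$ for every $n$.*

*Proof.* For $k\ge2$, put $D_k=\gamma_k^2-\gamma_{k-1}\gamma_{k+1}$. Equations (4.3) for $k$ and $k+1$ give $D_k=bD_{k+1}$. Since $\gamma_k^2|P_k|^2\to0$, condition (B1) gives $\gamma_k^2|b|^k\to0$. Hence $D_k=\lim_jb^jD_{k+j}=0$.

If some $\gamma_k$ vanished, all later ones would vanish. By (4.3), so would all earlier ones, contradicting $H\ne0$. Thus $\gamma_k=\gamma_1\zeta^{k-1}$ with $\gamma_1\zeta\ne0$. Define
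$$\varepsilon_1=\zeta(a_1-a),\qquad\varepsilon_2=\zeta^2(b_2-b),$$
$$\alpha=-\frac{\zeta}{\lambda\varphi},\qquad\theta=\lambda a_0-1,\qquad\theta_i=-\frac{\gamma_1\varepsilon_i}{\alpha\lambda},\qquad\eta=\zeta^2b-\alpha\theta\varphi.$$
Equation (4.3) becomes
$$1+a\zeta+b\zeta^2=\alpha(1-\varphi).$$
Together with (4.1) and (4.2), this gives
$$\gamma_1\zeta b_1=\alpha\theta,\qquad\gamma_1(1-\varepsilon_1-\varepsilon_2)=-\alpha\lambda,\qquad\zeta(a_0-a)=1-\alpha+\eta.\tag{4.4}$$

Let $(v_n)_{n\ge0}$ be any sequence of vectors. Put $u_n=\sum_{k=1}^nH_kv_{n-k}$ and $x_n=v_n+\varphi u_n$. Substituting the recurrence for $P_k$ into $H_k=\gamma_1\zeta^{k-1}P_k$ yields
$$\begin{aligned}u_{n+1}={}&\zeta(M-aI)u_n-\zeta^2bu_{n-1}-\gamma_1\zeta b_1v_{n-1}\\&+\gamma_1(M-a_0I)(v_n-\varepsilon_1v_{n-1}-\varepsilon_2v_{n-2}).\end{aligned}$$
By (4.4), $\zeta u_n+\gamma_1(v_n-\varepsilon_1v_{n-1}-\varepsilon_2v_{n-2})=-\alpha\lambda w_n$. Therefore
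$$u_{n+1}=-\alpha\lambda(M-a_0I)w_n-\alpha\theta x_{n-1}+(1-\alpha+\eta)u_n-\eta u_{n-1}.$$
Since $\lambda a_0=1+\theta$, this is Step 2 of Algorithm 2. □

We call a method *sequential* if it queries one vector per round and returns a point $\hat x_n\in C$ after each round $n\ge0$. Its memory and computation are unrestricted.

**Theorem 4.2.** *Assume (A1)–(A4). Let $M$ be symmetric, with a limiting spectral law $\nu$ of infinite support. The following are equivalent:*

(i) *some sequential method satisfies $\|\hat x_n-x^*\|^2\to e_n$ for every $n$;*

(ii) *the Jacobi parameters of $\nu$ satisfy (B2);*

(iii) *Algorithm 2, with suitable constant coefficients, attains $e_n$ for every $n$.*

*Proof.* Theorem 4.1 gives (ii)⇒(iii), and (iii)⇒(i) is immediate. Assume (i), and let $x_i,u_i,d_i,y_i$ refer to Algorithm 1.

The matrix $H$ is a strictly decreasing function of $M$. Hence $(H,P_1)<0$, so $\gamma_1\ne0$ and $h_1>0$. We have $r_1>0$ and $r_{i+1}-r_i\ge h_1(\Gamma(r_i)-\Gamma(r_{i-1}))$, so $r_i$ is strictly increasing. Thus $r_i<\sigma^2$, and all $d_i$ and $y_i$ have positive limiting norms.

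*Step 1: the method can recover $d_i$ and $y_i$.* Let $\mathcal G_j$ be its information after $j$ rounds. Call a vector *$j$-known* if it is bounded in probability and within $o(1)$ of a $\mathcal G_j$-measurable vector. By (3.6), $\hat x_i=x_i+o(1)$.

For each type, $p_{r_i}$ has a positive continuous derivative. Let $\iota$ be the inverse of its restriction to $[-R,R]$, extended by constants. Replace $\iota$ by zero for those types for which its Lipschitz constant exceeds $R'$. By Lemma 3.3(i),
$$\|\iota(\hat x_i)-u_i\|^2\to\mathbb E\big(\iota(p_{r_i}(B_{r_i}))-B_{r_i}\big)^2.$$
The right side tends to zero as $R'\to\infty$ and then $R\to\infty$. A diagonal choice shows that $u_i$ is $i$-known. Hence so are $d_i$ and $y_i$.

*Step 2: identification of the explored space.* Let $N_j$ be the span of the first $j$ queries and answers, so that $\dim N_j\le2j$. The pair $(\mathcal G_j,N_j)$ is invariant. Let $e\perp N_j$ be $\mathcal G_j$-measurable and bounded in probability. Lemma 2.3 gives
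$$\langle e,Pw\rangle=t(P)\langle e,w\rangle+o(1)\quad\text{for every $j$-known }w.\tag{4.5}$$
For $1\le l\le j$, relations (3.4) and (4.5) give $\langle e,y_l\rangle=o(1)$ and
$$\langle e,H_1y_l\rangle=h_1\langle e,d_{l-1}\rangle+o(1).$$
Applying (4.5) directly to $w=y_l$ shows that the left side is $o(1)$. Hence $\langle e,d_{l-1}\rangle=o(1)$.

Take for $e$ the component orthogonal to $N_j$ of a measurable approximation of $y_l$ or $d_{l-1}$. It follows that
$$d_0,\dots,d_{j-1},\ y_1,\dots,y_j$$
all lie within $o(1)$ of $N_j$. By (3.5), these $2j$ vectors are asymptotically orthogonal, with positive limiting norms. Let $N_j'$ be their span. With probability tending to one, $\dim N_j=2j$, and $\|\Pi_{N_j}-\Pi_{N_j'}\|=o(1)$.

The queries then span a $j$-dimensional subspace of $N_j$ which $M$ maps into $N_j$. Consequently, the quadratic form $w\mapsto\operatorname{dist}(Mw,N_j')^2$ on $N_j'$ has at least $j$ eigenvalues tending to zero.

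*Step 3: passage to the limit.* Consider a Hilbert space with orthogonal basis $P_k\bar d_i$ ($k,i\ge0$), with the norms given by the limits in (3.5). Let $M$ act through the recurrence for $P_k$, and put
$$\bar y_l=\sum_{k=1}^l\gamma_kP_k\bar d_{l-k},\qquad\bar N=\operatorname{span}\{\bar d_0,\dots,\bar d_{j-1},\bar y_1,\dots,\bar y_j\}.$$
By (3.5), the matrix of the quadratic form in Step 2 converges to that of the corresponding form on $\bar N$. Therefore
$$\bar Q=\{w\in\bar N:\ Mw\in\bar N\}$$
has dimension at least $j$.

*Step 4: the recurrence coefficients.* Give $P_k\bar d_i$ the *level* $k+i$. The space $\bar N$ is the direct sum of its levels. Let $w\in\bar Q$ have highest level $l$. The component of $Mw$ at level $l+1$ is obtained from the top component of $w$ by replacing each $P_k$ with $P_{k+1}$. It is nonzero and has no $\bar d_{l+1}$ term. It must therefore be a multiple of $\bar y_{l+1}$, with $l\le j-1$. So the top component of $w$ is a multiple of
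$$\bar w_l=\sum_{k=0}^l\gamma_{k+1}P_k\bar d_{l-k}.$$
Each of the levels $0,\dots,j-1$ thus contributes at most one dimension to $\bar Q$, and all of them must occur.

In particular, $\bar w_l\in\operatorname{span}\{\bar d_l,\bar y_l\}$ for $1\le l\le j-1$. Since $j$ is arbitrary, $\gamma_{k+1}=\zeta\gamma_k$ for all $k\ge1$, where $\zeta=\gamma_2/\gamma_1$. Equation (4.3) for $k=2$ shows that $\zeta\ne0$.

Now take $w\in\bar Q$ with top component $\bar w_l$, where $l\ge2$. Its component at level $l-1$ has the form $c\bar y_{l-1}+c'\bar d_{l-1}$. The component of $Mw$ at level $l$ lies in $\operatorname{span}\{\bar d_l,\bar y_l\}$. Comparing the coefficients of $P_k\bar d_{l-k}$ gives, for some $c''$,
$$a_k\gamma_{k+1}+c\gamma_{k-1}=c''\gamma_k,\qquad2\le k\le l.$$
Hence $a_2=\dots=a_l$. As $l$ is arbitrary, $a_k$ is constant for $k\ge2$. Equation (4.3) then shows that $b_k$ is constant for $k\ge3$. □

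**Remark 4.1.** If $\nu$ is uniform on an interval of positive numbers, then $b_k$ is proportional to $k^2/(4k^2-1)$, and (B2) fails. Algorithm 1 attains every $e_n$ with $n$ products in round $n$, but no sequential method attains them all.

## 5. GAUSSIAN EXAMPLES

In two standard models, Algorithm 2 has only one inertial parameter. The types are arbitrary, subject to (A1).

**Example 5.1** (elliptic matrices). Let $A$ be an $m\times m$ matrix with independent standard normal entries, and let $S_\pm=(A\pm A^T)/\sqrt{2m}$. For $\tau\in[-1,1]$, $s>0$ and $a>s\sqrt{2(1+\tau)}$, set
$$M=aI+s(\kappa_+S_++\kappa_-S_-),\qquad\kappa_\pm=\sqrt{(1\pm\tau)/2}.$$
The off-diagonal entries $M_{ij}$ and $M_{ji}$ have correlation $\tau$.

The matrices $S_+$ and $\mathrm iS_-$ have semicircular limiting laws, and their norms tend to $2$ [21]. This gives (A2). Since $S_+$ and $S_-$ are independent and orthogonally invariant, they are asymptotically free [22]. That is, $t$ exists and vanishes on alternating products of centered polynomials in $S_+$ and in $S_-$.

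Define $U_0^\pm=I$, $U_1^\pm=S_\pm$ and $U_{k+1}^\pm=S_\pm U_k^\pm\mp U_{k-1}^\pm$. Each of these two sequences is orthonormal. For a word $w$ in the letters $+,-$, let $W_w$ be the product of the $U_k^\pm$ corresponding to its maximal constant blocks. By freeness, the $W_w$ are orthonormal. Their leading monomials show that those of length at most $k$ form a basis of the polynomials of degree at most $k$ in $S_\pm$. This proves (A4).

Let $w'$ denote $w$ without its first letter. Then
$$S_\pm W_w=W_{\pm w}\pm\mathbf 1_{\{w\text{ begins with }\pm\}}W_{w'}.$$
Hence $P_k=s^k\sum_{|w|=k}\kappa_{w_1}\cdots\kappa_{w_k}W_w$ satisfies (B1) and (B2), with
$$a_k=a,\qquad b_k=b=\tau s^2,\qquad|P_k|=s^k.$$

**Example 5.2** (Wishart matrices). Let $M=dI+\beta A^TA$, where $d,\beta,\kappa>0$ and $A$ is a $\lfloor\kappa m\rfloor\times m$ matrix with independent $N(0,1/m)$ entries. The limiting law is a shifted Marchenko–Pastur law, whose classical Jacobi parameters are
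$$a_0=d+\kappa\beta,\qquad a_k=a=a_0+\beta,\qquad b_k=b=\kappa\beta^2\quad(k\ge1).$$
Conditions (A2)–(A4), (B1) and (B2) hold, and $|P_k|=s^k$ with $s=\sqrt b$.

In both examples $\varepsilon_1=\varepsilon_2=0$. Relations (4.4) give $\gamma_1=-\alpha\lambda$, $\theta_1=\theta_2=\eta=0$ and
$$\alpha=\frac1{1+\lambda\varphi(a-a_0)},\qquad\theta=\alpha\lambda^2\varphi b.\tag{5.1}$$
Step 2 of Algorithm 2 becomes
$$u_{n+1}=(1-\alpha)u_n+\alpha\big[x_n+\theta(x_n-x_{n-1})-\lambda Mx_n\big],\qquad u_0=x_{-1}=0.\tag{5.2}$$

**Theorem 5.1.** *Assume (A1), and let $M$ be as in Example 5.1 or 5.2. Use the parameters (3.1) and (5.1), and put $c=(\alpha\lambda s)^2$ and $\rho=c\,\mathbb Ep'(\sigma Z)^2$.*

(i) *Iteration (5.2) with $x_n=p_{r_n}(u_n)$ attains the optimal error $e_n$ for every fixed $n$. Moreover,*
$$r_{n+1}=c\Lambda(r_n),\qquad0<\rho<1,\qquad e_{n+1}\le\rho e_n,\qquad\lim_{n\to\infty}e_{n+1}/e_n=\rho.$$

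(ii) *Let $(\tilde u_n,\tilde x_n)$ follow (5.2) with the ordinary proximal step $\tilde x_n=p(\tilde u_n)$ for $n\ge1$. Start from $\tilde x_0=p(\sigma\xi)$, where $\xi$ is an independent standard Gaussian vector. Then $\|\tilde x_n-x^*\|^2\to2e_n$ for every fixed $n$.*

*Proof.* (i) Optimality follows from Theorem 4.1. Here $h_k=c^k\varphi^{2k-2}$, so (3.2) gives
$$r_{n+1}=c\Gamma(r_n)+c\varphi^2r_n=c\Lambda(r_n).$$
Consequently $\sigma^2=c\Lambda(\sigma^2)$ and $e_{n+1}=\Lambda(\sigma^2)-\Lambda(\sigma^2-ce_n)$. Since $\Lambda$ is convex and strictly increasing, $0<e_{n+1}\le\rho e_n$ and $e_{n+1}/e_n\to\rho$. Finally, $h=c/(1-c\varphi^2)$, so the inequality $h\,\mathbb E\psi'(\sigma Z)^2<1$ is equivalent to $\rho<1$.

(ii) By Theorem 3.1, it suffices to show that $\|\tilde x_n-x_n\|^2\to e_n$. For $n=0$ this is the law of large numbers.

Put $\tilde v_n=\tilde x_n-\varphi\tilde u_n$. The calculation in Theorem 4.1 holds for arbitrary input sequences, so $\tilde u_n=\sum_{k=1}^nH_k\tilde v_{n-k}$. Use this iteration as the competitor in Section 3, regard $\xi_i$ as part of the $i$th type, and choose every $E_j$ of dimension two.

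Fix an $\mathcal F_j$-measurable orthonormal basis of each $E_j$, and an orthonormal basis of $\mathcal P$ adapted to the spaces $\mathcal P_k$. Let $\mathcal Z_n$ list the vectors $Qe$, where $e$ is a basis vector of some $E_i$, $i<n$, and $Q\ne I$ is a basis element in $\mathcal P_{n-i}$. By Lemmas 3.2 and 2.4, $\mathcal Z_n$ converges, in the sense of $\Rightarrow$, to a standard Gaussian vector independent of the type.

We claim that $\tilde v_n$ is within $o(1)$ of $E_0+\dots+E_n$, and that
$$\langle\tilde v_n,v_n\rangle\to\Gamma(r_n),\qquad\|\tilde v_n\|^2\to\begin{cases}\Lambda(\sigma^2),&n=0,\\ \Gamma(\sigma^2),&n\ge1.\end{cases}$$
This is immediate for $n=0$. Assume it for the indices below $n$. Up to $o(1)$, both $u_n$ and $\tilde u_n$ are then linear combinations of $\mathcal Z_n$, with coefficients bounded in probability. Lemma 3.2(i) gives $\langle u_n,\tilde u_n\rangle\to r_n$ and
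$$\|\tilde u_n\|^2\to\sum_{k<n}h_k\Gamma(\sigma^2)+h_n\Lambda(\sigma^2)=\sigma^2.$$
The last equality telescopes, because $h_k\Gamma(\sigma^2)=(h_k-h_{k+1})\Lambda(\sigma^2)$.

Empirical averages of test functions of linear combinations of $\mathcal Z_n$ are locally Lipschitz in the coefficients, with constants bounded in probability. They therefore converge uniformly on compact sets of coefficients, and random coefficients may be substituted. It follows that
$$(u_n,\tilde u_n)\Rightarrow(B_{r_n},B_{\sigma^2}).\tag{5.3}$$
It also follows, by Gaussian integration by parts and $\mathbb E\psi'(\sigma Z)=0$, that $\tilde v_n=\psi(\tilde u_n)$ is asymptotically orthogonal to every member of $\mathcal Z_n$.

Now $\tilde v_n\in V_n^+$. By (3.3), this space is spanned by the asymptotically orthonormal family consisting of $\mathcal Z_n$ and the bases of $E_0,\dots,E_n$. This proves the first part of the claim, and (5.3) proves the rest. Finally, (5.3) gives
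$$\|\tilde x_n-x_n\|^2\to\mathbb E\big(p(B_{\sigma^2})-p_{r_n}(B_{r_n})\big)^2=e_n.\qquad\square$$

**Remark 5.1.** In Example 5.2, the optimal method has $0<\alpha<1$ and $\theta>0$, so it uses both under-relaxation and positive inertia. In Example 5.1, it has $\alpha=1$ and $\theta=\tau s^2\lambda^2\varphi$. The inertia is thus positive, zero or negative according to the sign of $\tau$. If the costs are linear, then $p'\in\{0,1\}$ almost everywhere, and this formula becomes $\theta=\tau\rho$.

## 6. CONCLUSIONS

Under (A1)–(A4), recursion (3.2) gives the exact optimal error for each fixed number of rounds as the dimension tends to infinity. For symmetric matrices whose limiting law has infinite support, the relaxed inertial form has a precise status: if any sequential method attains this error at every round, then Algorithm 2 does.

The optimal parameters depend on the law of the data, and the results do not cover a number of rounds growing with the dimension. For the algorithms of [5] we obtain a lower bound, not their exact error. The best error of sequential methods when (B2) fails remains open, as does the merely monotone case.

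## REFERENCES

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.

[2] T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008), 749-776.

[3] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), 1-17.

[4] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[5] D.V. Hieu, H.N. Duong, B.H. Thai, Convergence of relaxed inertial methods for equilibrium problems, J. Appl. Numer. Optim. 3 (2021), 215-229.

[6] F. Pedregosa, D. Scieur, Average-case acceleration through spectral density estimation, Proc. 37th International Conference on Machine Learning, 2020.

[7] C. Domingo-Enrich, F. Pedregosa, D. Scieur, Average-case acceleration for bilinear games and normal matrices, arXiv:2010.02076.

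[8] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, J. ACM 71 (2024).

[9] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[10] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Comm. Math. Phys. 325 (2014), 333-366.

[11] M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inform. Theory 57 (2011), 764-785.

[12] M.-Y. Gueddari, W. Hachem, J. Najim, Elliptic approximate message passing and an application to theoretical ecology, arXiv:2402.08271.

[13] M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, Proc. 33rd Conference on Learning Theory, 2020.

[14] A. Montanari, Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.

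[15] R. Dudeja, S. Liu, J. Ma, Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise, arXiv:2405.18081.

[16] D. Fu, C. Jones, Y. Sohn, A.S. Wein, Degree-$o(n)$ optimality of approximate message passing, arXiv:2611.35830.

[17] J. Ma, L. Ping, Orthogonal AMP, IEEE Access 5 (2017), 2020-2033.

[18] S. Rangan, P. Schniter, A.K. Fletcher, Vector approximate message passing, IEEE Trans. Inform. Theory 65 (2019), 6664-6684.

[19] K. Takeuchi, Bayes-optimal convolutional AMP, IEEE Trans. Inform. Theory 67 (2021), 4405-4428.

[20] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, Proc. 60th IEEE Symposium on Foundations of Computer Science, 2019.

[21] G.W. Anderson, A. Guionnet, O. Zeitouni, An Introduction to Random Matrices, Cambridge University Press, 2010.

[22] B. Collins, P. Śniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Comm. Math. Phys. 264 (2006), 773-795.
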